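\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Op}{\mathcal{N}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\req}{r^{\mathrm{eq}}}
\newcommand{\rdat}{r^{\mathrm{dat}}}
\newcommand{\yp}{y_\perp}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\frac{\mathrm{d}}{\mathrm{d}t}}

\begin{document}

\begin{frontmatter}

\title{Feature learning makes wide physics-informed networks ignore equations of order two
and higher}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A suitable initialization keeps the higher input derivatives of a wide network bounded. We
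show that training on those derivatives destroys the bound at once, and we identify what is
learned instead. A two-layer $\tanh$ network with Gaussian weights is trained by gradient
flow, in the feature-learning scaling, on a physics-informed loss with fixed generic
collocation points. As the width grows, the equation residual at those points tends to zero
at every positive time. Yet the network converges in $C^1$ to the one obtained by deleting
the equation from the loss. This holds for scalar-input equations of every order $k\ge2$,
and for Poisson, heat, viscous Burgers and Allen--Cahn equations in every dimension. For a
Poisson problem with zero boundary values, training reaches zero loss and the trained
network tends to the zero function, whatever the source. The effect is absent at order one.
At width $n$ it sets in at a time of exact order $(\log n)^{-(k-1)/2}$, and it does so also
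when the wide layer sits on a trunk of arbitrary depth.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A physics-informed network is fitted to two kinds of information: values at boundary or
data points, and a differential equation at collocation points \citep{raissi2019}. The
second kind reaches the loss through input derivatives of the network. Singh and
Singh~\citep{singh2026} showed that at initialization these derivatives separate by order.
Critical initialization stabilizes the first derivative through depth and destabilizes the
second, while scaled residual branches bound every fixed order. They leave open what happens
to the derivatives once training begins.

The answer depends on how the network is scaled. In the kernel scaling, individual neurons
barely move, so their statistics at initialization describe the whole of training
\citep{jacot2018,chizat2019}. In the mean-field or feature-learning scaling, neurons move by
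amounts of order one. For regression their distribution then follows a deterministic
gradient flow of the loss \citep{mei2018,chizat2018}. One would expect the same for a
physics-informed loss.

We prove that this expectation fails from order two onward. A deterministic limit exists,
but it is the gradient flow of a different loss, the one with the equation removed
(Theorem~\ref{thm:main}). The training loss gives no sign of this, because its equation term
tends to zero at every positive time. For example, take $-\Delta u=f$ in $\Omega$ with $u=0$
on $\partial\Omega$, and let $u^n_t$ be the network of width $n$ at training time $t$. For
every $f$, almost surely,
\begin{equation}
\label{eq:poisson}
\lim_{t\to\infty}\Loss(u^n_t)=0\ \text{ for all large }n,
\qquad
\lim_{n\to\infty}\ \sup_{t\ge0}\|u^n_t\|_{C^1(\Omega)}=0 .
\end{equation}
No fixed weight on the equation term changes this conclusion.

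The mechanism can be seen by counting degrees. A neuron $a\tanh(w\cdot x+b)$ enters an
equation of order $k$ with degree $k+1$ in $(a,w)$. For $k=1$ this allows at most
exponential growth. For $k\ge2$ a neuron of size $R$, centred on a collocation point,
escapes to infinity in time $R^{1-k}$ unless the residual there gives way first. At size
$n^{1/(k+1)}$ it can cancel that residual alone, while changing the network by almost
nothing. The proof has to show that such neurons remain available at every training time,
and that the residuals cannot evade them by oscillating.

The scope of the results is as follows. They concern gradient flow, with the points fixed
and the width tending to infinity. The identification of the limit is for one hidden layer.
For deeper networks we prove the onset of the effect and its time scale
(Theorem~\ref{thm:onset}), and do not identify the subsequent dynamics.

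\section{Related work}
\label{sec:related}

\paragraph{Input derivatives at initialization.}
Singh and Singh~\citep{singh2026} extend the signal-propagation theory of
\citep{poole2016,schoenholz2017} to derivatives through order three, and Dick et
al.~\citep{dick2026} give nonasymptotic derivative bounds for random $\tanh$ networks. Both
concern untrained weights. The division between orders one and two found in
\citep{singh2026} prompted the present work. The division found here has a different cause
and needs no depth.

\paragraph{Training in the kernel regime.}
Wang et al.~\citep{wang2022} derive the tangent kernel of a physics-informed loss.
Convergence of training for overparameterized networks is proved in
\citep{luo2020,gao2023,lyu2026,riedl2026}. Song et al.~\citep{song2024} show how the width
sufficient for such a guarantee grows with the order of the equation, and propose lowering
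the order by variable splitting. These analyses keep the kernel close to its initial value,
which does not happen in the scaling studied here.

\paragraph{Training in the feature-learning regime.}
The mean-field limit of two-layer regression is due to
\citep{mei2018,chizat2018,rotskoff2022,sirignano2020}, and Yang and Hu~\citep{yang2021}
extend the scaling to deep networks. Dus and Ehrlacher~\citep{dus2025} study a mean-field
flow for the Poisson equation through its variational energy, which contains first
derivatives only. The flow that appears as our limit is the regression flow of the first
group of papers. What is new is that a physics-informed loss leads to it.

\paragraph{Overfitting of collocation points.}
The closest earlier result is that of Doum\`eche et al.~\citep{doumeche2023}, who construct
$\tanh$ networks with diverging weights whose empirical loss tends to zero while their true
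risk diverges. Langer~\citep{langer2026} shows that exact minimizers can lie arbitrarily far
from the solution. Zuazua~\citep{zuazua2026} studies escape of parameters at fixed width,
and Andersen and Matsubara~\citep{andersen2026} attribute observed training failures to
overfitting. It is thus known that bad minimizers exist. We prove that gradient flow from a
Gaussian initialization selects one, and we determine the function it represents.

\paragraph{Finite-time escape.}
Gradient ascent on a homogeneous function of degree above two can diverge in finite time, a
fact used by Kumar and Haupt~\citep{kumar2024} for homogeneous networks at small
initialization. The balance between $a^2$ and $|w|^2$ used below is an approximate form of
the conservation law in \citep{du2018}. That unbounded initial sizes can drive a blow-up
time to zero is familiar from instantaneous gelation in coagulation equations
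\citep{carr1992}. A $\tanh$ neuron is not homogeneous. It becomes more localized as it
grows, which is why its escape can leave the function unchanged. To our knowledge the
resulting limit has not been described before.

\section{Setup}
\label{sec:setup}

Let $\phi=\tanh$ and $X(x)=(x,1)$ for $x\in\R^d$. A neuron has parameters $\theta=(a,y)$
with $y=(w,b)\in\R^{d+1}$. Writing $\av{\cdot}$ for the average over $n$ neurons, the
network is
\begin{equation}
\label{eq:net}
u(x)=\frac1n\sum_{i=1}^n a_i\,\phi(w_i\cdot x+b_i)=\av{a\,\phi(y\cdot X(x))}.
\end{equation}
For a probability measure $\mu$ on neurons, $u[\mu]$ denotes the same expression with the
average replaced by the integral against $\mu$.

The initial values $\theta_1(0),\theta_2(0),\dots$ are independent with law $\mu_0$, under
which the coordinates are independent centred Gaussians with arbitrary positive variances.
The network of width $n$ uses the first $n$ of them. Almost surely their empirical measure
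converges to $\mu_0$ weakly and with all moments, and
$\max_{i\le n}|\theta_i(0)|=O(\sqrt{\log n})$. We work on this event.

\subsection{Loss and training}

The equation is $\Op[u]=0$, where
\begin{equation}
\label{eq:op}
\Op[u](x)=\sum_{2\le|\alpha|\le k}c_\alpha(x)\,\partial^\alpha u(x)
+F\big(x,u(x),\nabla u(x)\big)
\end{equation}
and $F$ is $C^2$ in its last two arguments. Order $k=1$ means that the sum is absent. For
$k\ge2$ the principal symbol is $p_x(w)=\sum_{|\alpha|=k}c_\alpha(x)w^\alpha$.

Fix distinct points $x_1,\dots,x_M$. The first $N$ are collocation points. The others carry
prescribed values $u_l^\circ$, which may be boundary values, initial values or observations.
The residuals and the loss are
\[
r_j=\Op[u](x_j)\ \ (j\le N),\qquad r_l=u(x_l)-u_l^\circ\ \ (l>N),\qquad
\Loss=\tfrac12|r|^2 .
\]
We split $r=(\req,\rdat)$ accordingly. Weights on the equation residuals can be absorbed
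into $\Op$. Training is gradient flow with the feature-learning rate,
\begin{equation}
\label{eq:flow}
\dot\theta_i=-n\,\nabla_{\theta_i}\Loss .
\end{equation}
We write $u^n_t$ for the network and $\mu^n_t$ for the empirical measure of its neurons.

Put $X_j=X(x_j)$ and $z_j=y\cdot X_j$. Applying the linearization of the $j$th residual to
the function $\phi(y\cdot X(\cdot))$ gives
\begin{equation}
\label{eq:g}
g_j(t,y)=\sum_{m=0}^kP_{j,m}(t,y)\,\phi^{(m)}(z_j),
\end{equation}
where $P_{j,m}(t,\cdot)$ is a homogeneous polynomial of degree $m$. Its coefficients depend
on $t$ only through $u(x_j)$ and $\nabla u(x_j)$. For $l>N$ we have $g_l=\phi(z_l)$. For
$j\le N$ and $k\ge2$ the top coefficient is $P_j(y):=p_{x_j}(w)$. With $V_j=a\,g_j$ and
$\nabla=\nabla_\theta$, equation \eqref{eq:flow} gives
\begin{equation}
\label{eq:particle}
\dot\theta=-\sum_{j=1}^Mr_j\nabla V_j,\qquad \dot r_j=\av{\nabla V_j\cdot\dot\theta}.
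\end{equation}

The derivative variances of \citep{singh2026} correspond here to
\[
v_m(t)=\max_{j\le N}\av{\big|\nabla_x^m\,\phi(y\cdot X(x))\big|^2_{x=x_j}},\qquad m\ge1 .
\]
Every $v_m(0)$ has a finite limit as $n\to\infty$.

\subsection{Training without the equation}
\label{sec:setup-data}

Given a continuous function $\bar r=(\bar r_l)_{l>N}$ of time, let $\Phi^{\bar r}_t$ be the
flow of
\begin{equation}
\label{eq:dataflow}
\dot\theta=-\sum_{l>N}\bar r_l(t)\,\nabla\big(a\,\phi(z_l)\big).
\end{equation}
This field has linear growth, so the flow is global and the image $\bar\mu_t$ of $\mu_0$ has
all moments. The mean-field limit of regression on the data points alone is
$\bar u_t=u[\bar\mu_t]$, with $\bar r$ determined by
\begin{equation}
\label{eq:selfconsistent}
\bar r_l(t)=u[\bar\mu_t](x_l)-u_l^\circ .
\end{equation}
Existence and uniqueness are standard, and both are recovered in the proof of
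Theorem~\ref{thm:main}. The function $\bar u_t$ depends neither on $\Op$ nor on the
collocation points.

\subsection{Assumptions}
\label{sec:setup-assumptions}

Two conditions are used when $k\ge2$.

\begin{description}
\item[(A1)] For each $j\le N$, the maximum of $|P_j|$ over the unit sphere of $X_j^\perp$ is
positive, and it is attained at some $e_j$ with $e_j\cdot X_l\ne0$ for all $l\ne j$.
\end{description}

The maximum is positive whenever the equation has order $k$ at $x_j$. The rest of A1 says
that one particular hyperplane through $x_j$ contains no other point. This is automatic for
$d=1$. It holds almost surely when the collocation points are drawn independently from a
density on a convex domain, and the data points from densities on the domain or its
boundary.

\begin{description}
\item[(A2)] Either $d=1$, or the following hold. The order is $k=2$, and
$p_{x_j}=\kappa_jP$ for a single quadratic form $P$ and numbers $\kappa_j\ne0$. Any $d+1$ or
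fewer of $X_1,\dots,X_N$ are linearly independent. Finally, $P(w)\ne0$ whenever $w\ne0$ is
orthogonal to $x_j-x_l$ for two distinct collocation points.
\end{description}

The last condition says that no characteristic hyperplane contains two collocation points.
It is empty for elliptic $P$. For the heat operator it asks that the points have distinct
times. For the wave operator in one space dimension it asks that no two lie on a
characteristic. With randomly sampled points, A1 and A2 therefore cover the Poisson,
Helmholtz, heat, scalar viscous Burgers and Allen--Cahn equations in every dimension, and the
wave and Klein--Gordon equations in one space dimension. For scalar input they cover every
operator \eqref{eq:op} of order $k\ge2$ at the collocation points, and every set of points.

\section{Theory}
\label{sec:theory}

Fix a horizon $T$. Constants $c,C>0$ may depend on $T$, on the problem and on the sequence
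of initial weights. They do not depend on $n$, on the neuron or on $t\in[0,T]$. For each
neuron put
\[
E=1+|\theta|+|\dot\theta|,\qquad \varrho=(1+|\theta|^2)^{1/2}.
\]

\subsection{Two tools}

\begin{lemma}[Dissipation]
\label{lem:energy}
For every $n$ the flow \eqref{eq:flow} exists for all $t\ge0$, and
\begin{equation}
\label{eq:move}
\av{|\theta(t)-\theta(0)|^2}\le t\,\Loss(0).
\end{equation}
On $[0,T]$ the coefficients in \eqref{eq:g} are bounded by $C$, and
\[
|r|+\av{|\theta|^2}+\int_0^T\av{E^2}\dd t\le C,\qquad
|\dot r^{\mathrm{dat}}|\le C\av{E^2}^{1/2},\qquad
\dot\varrho\le C\varrho^k .
\]
\end{lemma}

\begin{proof}
We have $-\dot\Loss=\langle|\dot\theta|^2\rangle$, and $\Loss(0)$ is bounded in $n$.
Cauchy--Schwarz gives \eqref{eq:move}, which excludes blow-up at fixed $n$ and yields the
first bound. Since $|u|\le\av{|a|}$ and $|\nabla u|\le\av{|a||w|}$, the coefficients are
bounded. For $l>N$ we have $|\nabla V_l|\le C(1+|a|)$, and the second bound follows from
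\eqref{eq:particle}. By Euler's identity,
\[
\theta\cdot\nabla V_j
=a\sum_mP_{j,m}\big[(m+1)\phi^{(m)}(z_j)+z_j\phi^{(m+1)}(z_j)\big].
\]
The brackets are bounded, so $|\theta\cdot\dot\theta|\le C\varrho^{k+1}$.
\end{proof}

In particular $v_1$ stays bounded during training, whatever the order of the equation. Also,
$\rdat$ is $\tfrac12$-H\"older in time, uniformly in $n$.

\begin{lemma}[Passing to the limit]
\label{lem:limit}
Let empirical measures $\mu_n$ have bounded second moments and converge weakly to a measure
$\mu$ with all moments finite.
\begin{enumerate}
\item[(a)] $u[\mu_n]\to u[\mu]$ uniformly on bounded sets.
\item[(b)] If also $\int a^2\dd\mu_n\to\int a^2\dd\mu$, the convergence is in $C^1$ on
bounded sets.
\item[(c)] If in addition $v_2+\dots+v_k$ is bounded along the sequence, then
$\Op[u[\mu_n]](x_j)\to\Op[u[\mu]](x_j)$ for all $j\le N$.
\end{enumerate}
\end{lemma}

\begin{proof}
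On $\{|\theta|\le R\}$ the integrands $a\,\partial_x^\alpha\phi(y\cdot X(x))$ are bounded
and equicontinuous, for $x$ in a bounded set. It therefore suffices to show that the
contribution of $\{|\theta|>R\}$ tends to zero as $R\to\infty$, uniformly in $n$. In (a) it
is at most $C/R$. In (b) and (c), $a^2$ is uniformly integrable, so
$\sup_n\int_{|\theta|>R}a^2\dd\mu_n\to0$. The other factor is bounded in $L^2(\mu_n)$, and
Cauchy--Schwarz applies.
\end{proof}

\subsection{Order one}

\begin{proposition}[First-order equations are stable]
\label{prop:one}
Let $k=1$. For every $m$, both $v_m(t)$ and $\|u^n_t\|_{C^m(\R^d)}$ are bounded uniformly in
$n$ and $t\le T$, and $\Loss(t)\ge e^{-Ct}\Loss(0)$. If $u^n_t\to u$ locally uniformly along
a subsequence, then $r_j(t)\to\Op[u](x_j)$ for all $j\le N$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:energy} gives $\varrho(t)\le C\varrho(0)$, so all moments stay bounded. This
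bounds $v_m$ and the $C^m$ norms. By \eqref{eq:particle} it also gives $|\dot r|\le C|r|$,
and hence the lower bound on $\Loss$. With bounded $C^2$ norms, locally uniform convergence
implies local $C^1$ convergence.
\end{proof}

At order one, then, the training residual is the residual of the limiting function. The
rest of this section shows that this is false at higher order.

\subsection{Escape of a single neuron}
\label{sec:escape}

Let $k\ge2$ and fix $j\le N$. By \eqref{eq:particle}, every neuron solves
\begin{equation}
\label{eq:drive}
\dot a=G(t,y),\qquad \dot y=a\,\nabla_yG(t,y),\qquad
G=\sum_{l=1}^M\sum_{m=0}^kA_{l,m}(t,y)\,\phi^{(m)}(z_l).
\end{equation}
We now treat $G$ as given. Fix $B>0$ and a sign $\varsigma$. Call $G$ \emph{admissible} if
each $A_{l,m}(t,\cdot)$ is a homogeneous polynomial of degree $m$, with coefficients
continuous in $t$ and bounded by $B$, and if
\[
A_{j,k}=\varsigma\rho(t)P_j,\qquad |\rho|\le B .
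\]
For training, $G=-\sum_lr_lg_l$ and $\varsigma\rho=-r_j$. By Lemma~\ref{lem:energy} this is
admissible with $B$ independent of $n$. The estimates below are uniform over admissible $G$.
They use nothing about the vectors $X_l$ and the homogeneous polynomial $P_j$ except A1.

Write $X=X_j$, $z=z_j$ and $e=e_j$. Choose $P=\pm P_j$ with $P(e)>0$, and
$\psi=\pm\phi^{(k)}$ positive near $+\infty$. The system \eqref{eq:drive} is invariant under
$(a,G)\mapsto(-a,-G)$. After this reflection if necessary, the $(j,k)$ term of $G$ is
$\rho P(y)\psi(z)$. As $z\to+\infty$,
\begin{equation}
\label{eq:tail}
\psi(z)\sim2^{k+1}e^{-2z},\qquad \psi'(z)\sim-2^{k+2}e^{-2z}.
\end{equation}
Since $k\ge2$, the function $\psi$ has integral zero and hence a largest zero. We can
therefore fix $z_-<z_+$ and $\iota>0$ such that
\[
\psi>0\text{ on }[z_--\iota,\infty),\quad
\psi'>0\text{ on }[z_--\iota,z_-],\quad
\psi'\le-\psi\text{ on }[z_+,\infty).
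\]
On $[z_--\iota,\infty)$ the function $\psi$ is comparable to $e^{-2z}$, and
$|\phi^{(m)}|\le C\psi$ for $1\le m\le k+1$.

Decompose $y=\yp+zX/|X|^2$, and put $s=|\yp|$ and $\omega=\yp/s$. On the unit sphere of
$X^\perp$, near $e$, let $\ell=k^{-1}\log P$. This function is analytic and maximal at $e$.
The \L{}ojasiewicz gradient inequality \citep{lojasiewicz1963} provides
$\gamma\in[\tfrac12,1)$ and a cap $\mathcal U$ around $e$ on which
\begin{equation}
\label{eq:loj}
|\nabla\ell(\omega)|\ge c\,(\ell(e)-\ell(\omega))^\gamma .
\end{equation}
By A1 we may shrink the cap so that $P\ge c$ and $|\omega\cdot X_l|\ge c$ on it, for all
$l\ne j$. If $X^\perp$ is a line, take $\mathcal U=\{e\}$. For a large constant $s_0$ define
\[
\mathcal R=\Big\{s\ge s_0,\ \ \omega\in\mathcal U,\ \ \frac s{4k}\le a\le4s,\ \
z_--\iota\le z\le(k+1)\log s\Big\}.
\]

In $\mathcal R$ we have $|z_l|\ge cs$ for $l\ne j$. Those points contribute $O(1)$ to $G$
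and $O(e^{-cs})$ to $\nabla_yG$. The latter is $O(\psi(z))$, because
$\psi(z)\ge cs^{-2k-2}$. The terms with $l=j$ and $m<k$ contribute $O(1+s^{k-1}\psi)$ to
$G$. Their gradient is $O(s^{k-1}\psi)$ along $X$ and $O(s^{k-2}\psi)$ orthogonally to $X$.
Expand $P$ about $\yp$, and let $\nabla_\perp$ be the gradient within $X^\perp$. With
$\delta=(1+|z|)/s$ we obtain, in $\mathcal R$,
\begin{equation}
\label{eq:reduced}
\begin{aligned}
\dot a&=s^k\psi(z)\big[\rho P(\omega)+O(\delta)\big]+O(1),\\
\dot y_\perp&=a\,s^{k-1}\psi(z)\big[\rho\nabla_\perp P(\omega)+O(\delta)\big],\\
\dot z&=|X|^2a\,s^k\big[\rho P(\omega)\psi'(z)+O(\delta\psi(z))\big].
\end{aligned}
\end{equation}

\begin{lemma}[Escape]
\label{lem:escape}
For every $\eta>0$ there is $C_0$ such that the following holds for all large $R$. Suppose
$G$ is admissible and $\rho\ge\eta$ on $I=[t_1,t_1+C_0R^{1-k}]$. If a solution of
\eqref{eq:drive} satisfies
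\begin{equation}
\label{eq:near}
|a-R|+|\yp-Re|\le\sqrt R
\end{equation}
and $z\in[z_-,z_+]$ at time $t_1$, then it does not exist on all of $I$.
\end{lemma}

\begin{proof}
We argue while the solution remains in $\mathcal R$ with $s\ge R/2$. By \eqref{eq:reduced},
$\dot z>0$ at $z_-$ and $\dot z<0$ at $z_+$. So $z$ stays in $[z_-,z_+]$, where $\psi\ge c$
and $\delta=O(1/s)$. Euler's identity gives $\omega\cdot\nabla_\perp P=kP$, and
\eqref{eq:reduced} becomes
\begin{equation}
\label{eq:core}
\dot s=s\Gamma,\qquad
\ddt a^2=\frac2k\,s^2\Gamma\,\big(1+O(1/s)\big),\qquad
\dot\omega=\Gamma\,\big(\nabla\ell(\omega)+\xi\big).
\end{equation}
Here $\Gamma=k\rho\,a\,s^{k-2}\psi(z)P(\omega)(1+O(1/s))\ge cs^{k-1}$ and $|\xi|\le C_1/s$.

Thus $s$ increases. Integrating the second equation gives
$a^2=s^2/k+(1-1/k)R^2+o(s^2)$ as $R\to\infty$, so that $s/(2k)\le a\le2s$.

To control the direction, put
\[
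H=\ell(e)-\ell(\omega)+C_1^2s^{-2},\qquad D=|\nabla\ell(\omega)|+C_1/s .
\]
Then $|\dot\omega|\le\Gamma D$ and $\dot H\le-\tfrac14\Gamma D^2$. Also $D\ge cH^\gamma$, by
\eqref{eq:loj} and $\gamma\ge\frac12$. Hence $|\dot\omega|\le-C\ddt H^{1-\gamma}$. The path
of $\omega$ therefore has length at most $CH(t_1)^{1-\gamma}=o(1)$.

It follows that the solution cannot leave $\mathcal R$. So $\dot s\ge cs^k$ for as long as
it exists, and $s$ diverges within time $C_0R^{1-k}$.
\end{proof}

Lemma~\ref{lem:escape} needs a large neuron in the right position. At a positive training
time this is not automatic, since earlier residuals of either sign may have displaced such
neurons. The next lemma finds them in the saturated tail of the activation. There a neuron
responds only to the time integral of the residual, and it is released when that integral
first approaches a level set by its initial bias.

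\begin{lemma}[A reserve of neurons at every level]
\label{lem:reserve}
For all $\eta,h>0$ there is $\eps>0$ with the following property. For every $\lambda\ge0$
there is a nonempty open set $O$ of initial conditions such that no solution starting in $O$
exists on all of $[0,t_0+h]$, whenever $G$ is admissible, $t_0+h\le T$, and
$Q(t)=\int_0^t\rho$ satisfies
\begin{equation}
\label{eq:record}
\max_{[0,t_0]}Q\le\lambda+\eps,\qquad Q(t_0)\ge\lambda-\eps,\qquad
\rho\ge\eta\text{ on }[t_0,t_0+h].
\end{equation}
\end{lemma}

\begin{proof}
We fix $\eps$ below, and then take $R$ large. Put
\[
\zeta=\frac{e^{2z}}{2^{k+3}|X|^2P(e)R^{k+1}},
\]
and let $O$ be the set where $|a-R|+|\yp-Re|<1$ and $\lambda+3\eps<\zeta<\lambda+4\eps$.

Suppose that \eqref{eq:near} holds and that $\eps\le\zeta\le\lambda+5\eps+BT$. Then
$z=\frac{k+1}2\log R+O(1)$, so the neuron is in $\mathcal R$ and $\psi(z)=O(R^{-k-1})$.
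Equations \eqref{eq:tail} and \eqref{eq:reduced} give
\[
|\dot a|+|\dot y_\perp|=O(1),\qquad \dot\zeta=2\zeta\dot z=-\rho+o(1).
\]
Hence $(a,\yp)$ moves by $O(1)$ and $\zeta(t)=\zeta(0)-Q(t)+o(1)$. By \eqref{eq:record} both
suppositions persist on $[0,t_0]$, and $\zeta(t_0)\le6\eps$.

After $t_0$, as long as \eqref{eq:near} holds and $z\ge z_+$, equation \eqref{eq:reduced}
gives $\dot z\le-cR^{k+1}\psi(z)$. Consequently
\[
\dot\zeta\le-c_1,\qquad |\dot a|+|\dot y_\perp|\le C\big(1+|\dot z|/R\big),
\]
where $c_1>0$ does not depend on $\eps$, $\lambda$ or $R$. As $z$ decreases by $O(\log R)$
in total, $(a,\yp)$ again moves by $O(1)$, and \eqref{eq:near} persists. Take
$\eps=c_1h/12$. Then $z$ reaches $z_+$ by time $t_0+h/2$. Lemma~\ref{lem:escape} applies
from that moment, once $C_0R^{1-k}\le h/2$.
\end{proof}

\subsection{The residuals cannot oscillate}
\label{sec:persist}

Lemma~\ref{lem:reserve} needs a residual that keeps its sign for a time independent of $n$.
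The equation residuals are not equicontinuous, as Theorem~\ref{thm:onset} will show. What is
true is that each movement of $\req$ uses up a definite amount of dissipation.

\begin{proposition}[Persistence]
\label{prop:persist}
Assume A2. For every $q\in\R^N$ and $\eta>0$ there is $\delta>0$, independent of $n$, such
that for every $[t_0,t_1]\subset[0,T]$ the conditions
\[
|\req(t_0)-q|\le\delta,\qquad \int_{t_0}^{t_1}\av{E^2}\dd t\le\delta
\]
imply $|\req-q|\le\eta$ on $[t_0,t_1]$.
\end{proposition}

\begin{proof}
For a small constant $c_0$, let $\mathcal A=\{j\le N:|z_j|<c_0|y|\}$ be the set of points at
which a neuron is active. If $j\le N$ is not in $\mathcal A$, any polynomial in $y$ times
$\phi^{(m)}(z_j)$ with $m\ge1$ is bounded, so $|\nabla V_j|\le CE$. The same bound holds at
the data points. Solving \eqref{eq:particle} for the one remaining term gives
\begin{equation}
\label{eq:single}
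|r_j|\,|\nabla V_j|\le CE\quad\text{for all }j\le N,\qquad\text{if }|\mathcal A|\le1 .
\end{equation}

If $d=1$, any two of the $X_j$ span $\R^2$, so $|\mathcal A|\le1$ once $c_0$ is small. Then
$|\ddt(r_j|r_j|)|\le C\av{E^2}$, and the proposition follows. We turn to the second case of
A2, in which a neuron can be active at several points and their contributions can cancel.

\emph{Step 1: geometry.} Regard the quadratic form $P$ of A2 as a function of $y$. If $c_0$
is small and $|\mathcal A|\ge2$, then $|P|\ge c|y|^2$, and the vectors $X_j$
$(j\in\mathcal A)$ together with $\nabla_yP/|y|$ are uniformly linearly independent. By
compactness it suffices to check this for a unit vector $y$ orthogonal to all $X_j$ with
$j\in\mathcal A$. In that case $|\mathcal A|\le d$, so these $X_j$ are independent. Moreover
$w$ is nonzero and orthogonal to a difference of two collocation points. Hence
$y\cdot\nabla_yP=2P\ne0$, and $\nabla_yP$ is not in the span of the $X_j$.

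\emph{Step 2: a test function.} Now let $\psi=\phi''$, and put
\[
\beta_j=a\big[\kappa_jP\psi'(z_j)+P_{j,1}\psi(z_j)\big],\quad
S_q=\sum_{j\le N}q_j\kappa_j\psi(z_j),\quad \Lambda=|\nabla(aP)| .
\]
Define $S_r$ in the same way, with $\req$ in place of $q$. Differentiating \eqref{eq:g},
\begin{equation}
\label{eq:gradV}
\nabla V_j=\kappa_j\psi(z_j)\,\nabla(aP)+\beta_j\nabla z_j+O(E),\qquad j\le N .
\end{equation}

The function $\psi$ has two critical points. Both are nondegenerate, with values
$\pm\psi_*$, and $|\psi'/\psi|\to2$ at infinity. Thus every real $z$ satisfies
\begin{equation}
\label{eq:alt}
|\psi(z)|\le C|\psi'(z)|\qquad\text{or}\qquad \big||\psi(z)|-\psi_*\big|\le C\psi'(z)^2 .
\end{equation}
Let $J=\{j:q_j\ne0\}$. Let $\mathcal S$ be the finite set of sums
$\sum_{j\in J}q_j\kappa_j\sigma_j$ with $\sigma_j\in\{0,\pm\psi_*\}$, and let $\gamma_q>0$
be a lower bound for the moduli of its nonzero elements. Choose $\delta_q>0$ such that
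$|\req-q|\le\delta_q$ implies $|r_j|\ge|q_j|/2$ for $j\in J$, and $|S_q-S_r|\le\gamma_q/2$.

For $0<\eps\le\frac12$, take a smooth function $\chi$ with $\chi(a)=a$ for $|a|\le\eps$,
$\chi(a)=0$ for $|a|\ge2\eps$, $|\chi(a)|\le|a|$ and $|\chi'|\le C$. Put
\[
W=\sum_{j\le N}q_jV_j-\chi(a)\,P\,S_q .
\]
We claim that every neuron satisfies
\begin{equation}
\label{eq:claim}
|\nabla W|\le C_\eps E\qquad\text{whenever }|\req-q|\le\delta_q .
\end{equation}

\emph{Step 3: proof of the claim.} If $|a|<\eps$, the terms containing $P$ cancel in $W$,
and $|\nabla W|\le C(1+|y|)$. If $|a|\ge\eps$, then \eqref{eq:gradV} gives
\[
\nabla W=S_q\,\nabla\big((a-\chi)P\big)+(1-\chi/a)\sum_{j\in J}q_j\beta_j\nabla z_j+O(E).
\]
It is then sufficient to prove
\begin{equation}
\label{eq:suff}
\Lambda|S_q|\le C_\eps E,\qquad |\beta_j|\le CE\quad(j\in J).
\end{equation}

Suppose first that $|\mathcal A|\le1$, so that $|\nabla V_j|\le CE$ for $j\in J$ by
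\eqref{eq:single}. If $|a|>2\eps$, this gives \eqref{eq:claim} directly. If $|a|\le2\eps$,
then $|a\nabla_yP|\le CE$, and the $a$-component of \eqref{eq:gradV} gives
$|P\psi(z_j)|\le CE$ for $j\in J$. So $\Lambda|\psi(z_j)|\le CE$, and \eqref{eq:suff}
follows from \eqref{eq:gradV}.

Suppose next that $|\mathcal A|\ge2$. Since $\beta_j=O(E)$ for $j\notin\mathcal A$,
equations \eqref{eq:particle} and \eqref{eq:gradV} give
\[
S_r\nabla(aP)+\sum_{j\in\mathcal A}r_j\beta_j\nabla z_j=O(E).
\]
The $a$-component bounds $|PS_r|$. By Step 1 the $y$-component bounds $|a||y||S_r|$ and each
$|r_j\beta_j|$ separately. This proves the second part of \eqref{eq:suff}, and also
\[
|S_r|\le C\pi,\qquad\text{where }\pi:=E/\Lambda .
\]
It remains to show $|S_q|\le C_\eps\pi$. We have $\Lambda\le C(|y|^2+|a||y|)$. If $|y|$ is
bounded, then $\pi\ge c$ and there is nothing to prove, so we may assume that $|y|$ exceeds
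a large constant. Then $\Lambda\le C_\eps|aP|$ and $|y|^{-2}\le C\pi$. The bound on
$\beta_j$ now reads
\[
|\psi'(z_j)|\le C_\eps\pi+C|\psi(z_j)|/|y|,\qquad j\in J .
\]
In the first case of \eqref{eq:alt} the last term can be absorbed, and
$|\psi(z_j)|\le C_\eps\pi$. In the second case, multiply by the bounded quantity
$|\psi'(z_j)|$ and use Young's inequality to obtain
$\psi'(z_j)^2\le C_\eps\pi+C|y|^{-2}\le C_\eps\pi$. In both cases $\psi(z_j)$ is within
$C_\eps\pi$ of $\{0,\pm\psi_*\}$.

Hence $|S_q-\sigma|\le C_\eps\pi$ for some $\sigma\in\mathcal S$. If $\sigma=0$ we are done.
Otherwise
\[
\gamma_q\le|\sigma|\le|S_r|+\gamma_q/2+C_\eps\pi\le\gamma_q/2+C_\eps\pi .
\]
Then $\pi$ is bounded below, and $|S_q|\le C_\eps\pi$ because $S_q$ is bounded. This proves
\eqref{eq:claim}.

\emph{Step 4: conclusion.} Put $Y=q\cdot\req-\av{\chi(a)PS_q}$. Lemma~\ref{lem:energy} gives
$|Y-q\cdot\req|\le C\eps$, with $C$ independent of $\eps$. By \eqref{eq:particle} and
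\eqref{eq:claim},
\[
|\dot Y|=\big|\langle\nabla W\cdot\dot\theta\rangle\big|\le C_\eps\av{E^2}
\qquad\text{while }|\req-q|\le\delta_q .
\]
Since $|\req|^2=2\Loss-|\rdat|^2$ and $\Loss$ decreases, we also have
$\ddt|\req|^2\le C\av{E^2}$. Expanding the square, we find
\[
|\req(t)-q|^2\le\delta^2+C\eps+C_\eps\delta
\]
for $t\in[t_0,t_1]$ up to the first exit from the ball of radius $\delta_q$ about $q$.
Choose $\eps$, and then $\delta$, so that the right side is less than
$\min(\eta,\delta_q)^2$. No exit can then occur.
\end{proof}

\subsection{The equation drops out}
\label{sec:main}

\begin{theorem}[The wide limit does not depend on the equation]
\label{thm:main}
Let $k\ge2$ and assume A1 and A2. Almost surely, for all $0<\tau<T$ and every bounded
$\Omega\subset\R^d$, as $n\to\infty$,
\begin{equation}
\label{eq:main}
\sup_{\tau\le t\le T}\ \max_{j\le N}\big|\Op[u^n_t](x_j)\big|\to0,
\qquad
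\sup_{0\le t\le T}\|u^n_t-\bar u_t\|_{C^1(\Omega)}\to0 .
\end{equation}
Here $\bar u_t$ is the limit of training without the equation, defined in
Section~\ref{sec:setup-data}.
\end{theorem}

\begin{proof}
It suffices to show that every subsequence has a further subsequence along which
\eqref{eq:main} holds. By Lemma~\ref{lem:energy} we may assume that, on $[0,T]$,
\[
\int_0^t\req\to Q(t)\ \text{ and }\ \rdat\to\bar r\ \text{ uniformly},\qquad
\av{E^2}\dd t\to\nu\ \text{ weakly}.
\]
The function $Q$ is Lipschitz with values in $\R^N$, and $\nu$ is a finite measure. Call
$t_0\in(0,T)$ \emph{regular} if it is not an atom of $\nu$. All but countably many times are
regular.

\emph{Step 1: regular times.} Let $t_0$ be regular, and suppose $\req(t_0)\to q$ along a
further subsequence. Given $\eta>0$, take $\delta$ from Proposition~\ref{prop:persist}, and
$h>0$ with $\nu([t_0,t_0+h])<\delta$. Then
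\begin{equation}
\label{eq:window}
|\req-q|\le\eta\quad\text{on }[t_0,t_0+h],\quad\text{for all large }n .
\end{equation}
It follows that $Q$ has right derivative $q$ at $t_0$. So $q$ does not depend on the further
subsequence. Hence $\req(t_0)\to q$, and \eqref{eq:window} holds, along the original one.

\emph{Step 2: $Q$ vanishes.} Suppose that $\tilde Q=\pm Q_j$ takes a positive value, for
some $j$ and some sign. Its running maximum $m(t)=\max_{[0,t]}\tilde Q$ is Lipschitz and not
constant, so $m'>0$ on a set of positive measure. Choose a regular $t_0$ in this set at
which $\tilde Q$ is differentiable. Then $m(t_0)=\tilde Q(t_0)$, since otherwise $m$ would
be constant near $t_0$. The nonnegative function $m-\tilde Q$ is minimal at $t_0$, so
$\tilde Q'(t_0)=m'(t_0)=:2\eta>0$.

Let $\rho=\pm r_j$, with the same sign. By \eqref{eq:window} there is $h>0$ such that
$\rho\ge\eta$ on $[t_0,t_0+h]$ for all large $n$. Take $\eps$ and $O$ from
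Lemma~\ref{lem:reserve}, with $\lambda=m(t_0)$. Neither depends on $n$. Since
$\int_0^t\rho\to\tilde Q$ uniformly, \eqref{eq:record} holds for large $n$. Since
$\mu_0(O)>0$, some neuron starts in $O$ for large $n$. That neuron cannot exist on all of
$[0,T]$, which contradicts Lemma~\ref{lem:energy}.

Thus $Q=0$. By Step 1, $\req(t)\to0$ at every regular time, and so $\int_0^T|\req|\to0$.
Monotonicity of $\Loss$ and H\"older continuity of $\rdat$ give
\[
|\req(t)|^2\le|\req(t')|^2+C|t-t'|^{1/2},\qquad t'\le t .
\]
Letting $t'$ range over a fine finite grid of regular times proves the first part of
\eqref{eq:main}.

\emph{Step 3: the limit.} Fix $R$. The trajectories of \eqref{eq:dataflow} that start in
$\{|\theta|\le R\}$ remain in a ball. On a larger ball, the fields in \eqref{eq:particle}
and \eqref{eq:dataflow} differ by at most $C_R(|\req|+|\rdat-\bar r|)$, which tends to zero
in $L^1(0,T)$. By Gr\"onwall's inequality,
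\[
\max_{i\le n:\,|\theta_i(0)|\le R}\ \sup_{t\le T}
\big|\theta_i(t)-\Phi^{\bar r}_t(\theta_i(0))\big|\to0 .
\]
Since $R$ is arbitrary, $\mu^n_{t_n}\to\bar\mu_t$ weakly whenever $t_n\to t$.
Lemma~\ref{lem:limit}(a) then shows that $\bar r$ solves \eqref{eq:selfconsistent}.

That solution is unique. Let $\bar r$ and $\hat r$ be two. Along either flow
$|a(t)|\le|a(0)|+C$, and the field and its derivative are bounded by $C(1+|a|)$. Therefore
\[
\big|\Phi^{\bar r}_t(\theta)-\Phi^{\hat r}_t(\theta)\big|
\le Ce^{C|a|}\int_0^t|\bar r-\hat r| .
\]
Integrating against the Gaussian law $\mu_0$ gives
$|\bar r(t)-\hat r(t)|\le C\int_0^t|\bar r-\hat r|$, so $\bar r=\hat r$.

\emph{Step 4: convergence of gradients.} From \eqref{eq:particle},
\[
\tfrac12\ddt\av{a^2}=-\sum_{j\le N}r_j\av{V_j}-\sum_{l>N}r_l\,u(x_l).
\]
For $j\le N$, the difference $\av{V_j}-r_j$ is a continuous function of $u(x_j)$ and
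$\nabla u(x_j)$, so $\av{V_j}$ is bounded. The first sum thus tends to zero in $L^1(0,T)$.
Uniformly in $t$,
\begin{equation}
\label{eq:a2}
\av{a^2}(t)\to\int a^2\dd\mu_0-2\int_0^t\sum_{l>N}\bar r_l\,\bar u(x_l)
=\int a^2\dd\bar\mu_t ,
\end{equation}
where the equality is the same computation for \eqref{eq:dataflow}.
Lemma~\ref{lem:limit}(b) now gives $u^n_{t_n}\to\bar u_t$ in $C^1(\Omega)$ whenever
$t_n\to t$. Since $t\mapsto\bar u_t$ is continuous in $C^1(\Omega)$, this is the second part
of \eqref{eq:main}.
\end{proof}

The two limits in \eqref{eq:main} are compatible only because the higher derivative
variances diverge.

\begin{corollary}[Derivative variances under training]
\label{cor:variance}
Under the hypotheses of Theorem~\ref{thm:main}, let $t>0$ be a time at which $\bar u_t$
fails to satisfy the equation at some collocation point. Then almost surely $v_1(t)$ is
bounded in $n$, while $v_2(t)+\dots+v_k(t)\to\infty$.
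\end{corollary}

\begin{proof}
Lemma~\ref{lem:energy} bounds $v_1$. If the sum were bounded along a subsequence, then
\eqref{eq:a2} and Lemma~\ref{lem:limit}(c) would give $r_j(t)\to\Op[\bar u_t](x_j)$ for all
$j\le N$. This contradicts \eqref{eq:main}.
\end{proof}

When the prescribed values vanish, the finite horizon can be removed. This gives
\eqref{eq:poisson}.

\begin{corollary}[Zero loss at the zero function]
\label{cor:zero}
Under the hypotheses of Theorem~\ref{thm:main}, let $u_l^\circ=0$ for all $l>N$. Almost
surely, for all large $n$, the parameters converge as $t\to\infty$ to a point where
$\Loss=0$. Moreover $\sup_{t\ge0}\|u^n_t\|_{C^1(\Omega)}\to0$ as $n\to\infty$, for every
bounded $\Omega$.
\end{corollary}

\begin{proof}
Since $u[\mu_0]=0$, the solution of \eqref{eq:selfconsistent} is $\bar r=0$. By the theorem
and its proof, $\Loss(1)\to0$ and $\mu^n_1\to\mu_0$ weakly, with convergence of $\av{a^2}$.

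The functions $g_1,\dots,g_M$ of $y$ are linearly independent, whatever values the
derivatives of $F$ take. Indeed, $g_j(y)=\mathcal D_j[\phi(w\cdot x+b)]$ for a nonzero
distribution $\mathcal D_j$ supported at $x_j$. Suppose $\sum_jq_jg_j=0$. Differentiating in
$w$ at $w=0$ gives $\phi^{(|\alpha|)}(b)\sum_jq_j\mathcal D_j[x^\alpha]=0$ for all $\alpha$
and $b$. So $\sum_jq_j\mathcal D_j$ annihilates all polynomials, and $q=0$ by Hermite
interpolation.

While $\av{|\theta(t)-\theta(1)|^2}\le1$, the coefficients in \eqref{eq:g} lie in a fixed
compact set. For such coefficients and unit $q\in\R^M$, the functions
$(1-|y|)_+(\sum_jq_jg_j)^2$ are uniformly bounded and uniformly Lipschitz. By analyticity
and compactness, their integrals against $\mu_0$ are at least some $2\lambda>0$. Hence there
is $\eps\in(0,1)$ such that, for large $n$, their averages under $\mu^n_t$ are at least
$\lambda$ while $\av{|\theta(t)-\theta(1)|^2}\le\eps$. During that time
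\[
-\dot\Loss=\langle|\dot\theta|^2\rangle\ge\av{\dot a^2}
=\Big\langle\big(\textstyle\sum_jr_jg_j\big)^2\Big\rangle\ge2\lambda\Loss ,
\]
and therefore
\[
\int_1^t\langle|\dot\theta|^2\rangle^{1/2}
\le\int_1^t\frac{-\dot\Loss}{\sqrt{2\lambda\Loss}}\le\sqrt{2\Loss(1)/\lambda}\to0 .
\]
For large $n$ the threshold $\eps$ is thus never reached. The loss decays exponentially and
the parameters converge. For any times $t_n\ge1$, the last display shows that
$\mu^n_{t_n}\to\mu_0$ weakly, with bounded second moments and convergence of $\av{a^2}$.
Lemma~\ref{lem:limit}(b) gives $u^n_{t_n}\to0$ in $C^1(\Omega)$. The interval $[0,1]$ is
covered by the theorem.
\end{proof}

\subsection{Time of onset, at any depth}
\label{sec:onset}

The first collapse of a residual requires neither A2 nor a shallow network. Replace $X$ in
\eqref{eq:net} by $X(x)=(\Xi(x;\vartheta),1)$, where the \emph{trunk} $\Xi$ is any smooth
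vector-valued function of the input and of finitely many parameters $\vartheta$. The
dimension of $y$ is that of $X$. The trunk may be a plain or residual network of any depth,
and $\Xi(x)=x$ recovers the previous setting. The trunk and $\vartheta(0)$ are fixed as
$n\to\infty$. It is either frozen or trained by $\dot\vartheta=-\nabla_\vartheta\Loss$.

By Fa\`a di Bruno's formula, \eqref{eq:g} and \eqref{eq:drive} remain valid, with
$P_j(y)=p_{x_j}(DX(x_j)^{\mathsf T}y)$. The dissipation identity becomes
$-\dot\Loss=\langle|\dot\theta|^2\rangle+|\dot\vartheta|^2$, so that
\begin{equation}
\label{eq:trunk}
\int_0^T|\dot\vartheta|^2\dd t\le C .
\end{equation}
Lemma~\ref{lem:energy} holds with the same proof, after adding $C|\dot\vartheta|$ to the
bound on $\dot r^{\mathrm{dat}}$. Lemma~\ref{lem:limit} holds along sequences on which
$\vartheta$ converges.

Condition A1 is now imposed at $\vartheta(0)$. It is generic for an analytic trunk with
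$D\Xi(x_j)$ injective, because $x\mapsto e_j\cdot X(x)$ is then analytic and not constant.
For a trained trunk we also require the maximum at $e_j$ to be nondegenerate. This is
automatic for scalar input, where $P_j$ is a multiple of a power of a linear form.

\begin{theorem}[Time of onset]
\label{thm:onset}
Let $\Op$ be any operator \eqref{eq:op} of order $k\ge2$, in any dimension. Assume A1, with
a nondegenerate maximum if the trunk is trained. Let $j\le N$ and $0<\eta<|F(x_j,0,0)|$, and
let $\tau_n$ be the first time at which $|r_j|\le\eta$. Almost surely, for all large $n$,
\begin{equation}
\label{eq:onset}
c\,(\log n)^{-(k-1)/2}\le\tau_n\le C\,(\log n)^{-(k-1)/2}.
\end{equation}
Moreover $u^n_{\tau_n}\to0$ in $C^1$ on bounded sets, and
$v_2(\tau_n)+\dots+v_k(\tau_n)\to\infty$.
\end{theorem}

\begin{proof}
By the law of large numbers, $r_j(0)\to F(x_j,0,0)$. We have $\dot\varrho\le C\varrho^k$ and
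$\max_i\varrho_i(0)\le C\sqrt{\log n}$, so no $\varrho_i$ doubles before time
$c(\log n)^{-(k-1)/2}$. Until then all moments are bounded, and hence so is $\dot r_j$. This
proves the lower bound.

For the upper bound put $\rho=\pm r_j$, with the sign chosen so that $\rho>\eta$ before
$\tau_n$. In the coordinates of Section~\ref{sec:escape}, the set
\[
O_R=\{|a-R|+|\yp-Re|<1,\ z_-<z<z_+\}
\]
has $\mu_0(O_R)\ge ce^{-CR^2}$. Take $R=c\sqrt{\log n}$, with $c$ so small that this exceeds
$n^{-1/2}$ for large $n$. By the Borel--Cantelli lemma, some neuron starts in $O_R$ for all
large $n$. If the trunk is frozen, Lemmas~\ref{lem:energy} and \ref{lem:escape} force
$\tau_n\le C_0R^{1-k}$.

For a trained trunk we verify that the proof of Lemma~\ref{lem:escape} goes through. On an
interval of length $O(R^{1-k})$, \eqref{eq:trunk} gives $\int|\dot\vartheta|=o(1)$. Rotate
$y$ by a matrix depending smoothly on $\vartheta$, so that the direction of $X_j$ stays
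fixed. In this frame \eqref{eq:reduced} holds with the current $P$, which differs from the
initial one by $o(1)$, and with an additional term $O(s|\dot\vartheta|)$ in $\dot y_\perp$
and in $\dot z$.

In the strips $[z_--\iota,z_-]$ and $[z_+,z_++\iota]$, the outward velocity of $z$ is at
most
\[
Cs|\dot\vartheta|-cs^{k+1}\le Cs^{1-k}|\dot\vartheta|^2 .
\]
While $s\ge R/2$, the time integral of the right side is $O(R^{1-k})$, so $z$ crosses
neither strip. The equation for $a^2$ in \eqref{eq:core} is unchanged, and the other two
become
\[
\dot s=s\big(\Gamma+O(|\dot\vartheta|)\big),\qquad
\dot\omega=\Gamma\big(\nabla\ell(\omega)+o(1)\big)+O(|\dot\vartheta|).
\]
The increasing function $\tilde s=s(0)\exp\int_0^t\Gamma$ equals $s(1+o(1))$. Using it in
place of $s$ gives $s\ge R(1-o(1))$ and $s/(2k)\le a\le2s$ as before. On a small cap,
nondegeneracy gives
\[
\ddt|\omega-e|\le\Gamma\big(-c|\omega-e|+o(1)\big)+C|\dot\vartheta| ,
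\]
so $|\omega-e|$ remains $o(1)$. The neuron stays in $\mathcal R$, and
$\ddt\tilde s\ge c\tilde s^k$. It diverges within time $O(R^{1-k})$, which proves the upper
bound in this case too.

Finally, $\tau_n\to0$. By \eqref{eq:move} and \eqref{eq:trunk}, $\mu^n_{\tau_n}\to\mu_0$
with second moments and $\vartheta(\tau_n)\to\vartheta(0)$. Lemma~\ref{lem:limit}(b) gives
$u^n_{\tau_n}\to0$ in $C^1$. If $v_2+\dots+v_k$ were bounded at $\tau_n$ along a
subsequence, part (c) would give $r_j(\tau_n)\to F(x_j,0,0)$. This contradicts
$|r_j(\tau_n)|=\eta$.
\end{proof}

In explicit score matching \citep{hyvarinen2005} the Laplacian has a constant coefficient,
so there is no residual that could give way.

\begin{corollary}[Explicit score matching]
\label{cor:score}
Train the two-layer network by \eqref{eq:flow}, with $\Loss$ replaced by
$\mathcal J=\sum_{j\le N}(\Delta u+\frac12|\nabla u|^2)(x_j)$, and assume A1 for the
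Laplacian. Almost surely, for every $K>0$ and all large $n$, the objective falls below $-K$
by time $C_K(\log n)^{-1/2}$.
\end{corollary}

\begin{proof}
As long as $\mathcal J\ge-K$ and $t\le1$, the identity
$-\dot{\mathcal J}=\langle|\dot\theta|^2\rangle$ excludes blow-up and bounds $\nabla u$, as
in Lemma~\ref{lem:energy}. The neurons then solve \eqref{eq:drive} with $k=2$ and an
admissible $G$ for which $\rho=1$. Apply Lemma~\ref{lem:escape} to a neuron starting in
$O_R$, with $R=c\sqrt{\log n}$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

Bounded derivative variances at initialization do not ensure stable training in the
feature-learning regime. In every network considered here, all $v_m(0)$ are bounded in the
width. Theorem~\ref{thm:onset} allows the trunk to be a residual network with the scaling
recommended in \citep{singh2026}, and the variances in the wide layer still diverge within a
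vanishing time. One thing that removes the instability is lowering the order of the loss.
Proposition~\ref{prop:one} thus gives a reason for first-order reformulations, such as
\citep{song2024}, that is separate from their effect on conditioning.

The limit is approached slowly. By \eqref{eq:onset}, the ordinary dynamics has a time of
order $(\log n)^{-(k-1)/2}$ in which to act, and the constants depend on the number and
spacing of the points. The theorems therefore do not say that networks of practical width
with many collocation points fail in this way. They say that widening the network on a fixed
set of points eventually removes the equation, and that the training loss cannot detect it.

The unbounded support of the initialization matters. With bounded initial weights, the
inequality $\dot\varrho\le C\varrho^k$ keeps the dynamics regular on a fixed initial
interval. On the other hand, the proof of Theorem~\ref{thm:main} uses only that the initial
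empirical measures converge to $\mu_0$ with their moments. It therefore applies to Gaussian
weights truncated at any radius that tends to infinity with $n$, however slowly.

\section{Conclusions}
\label{sec:conclusions}

For equations of order at least two satisfying A1 and A2, feature-learning gradient flow on
a two-layer physics-informed network has a wide limit, and that limit does not depend on the
equation. The collocation residuals vanish at every positive time, while the function
evolves as if only the data were being fitted. Unless that function happens to satisfy the
equation at the collocation points, the higher derivative variances diverge. At order one
they remain bounded, and the training residual is the residual of the limit.

Two problems remain open. One is to extend Theorem~\ref{thm:main} to deep networks, in
particular those with several wide trained layers. The other is to determine how much of the
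effect survives a fixed step size, an adaptive optimizer, or resampling of the collocation
points.

\end{document}
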